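# Monte-Carlo Graph Search with Similarity Tests: an Exponential Price for Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a planner needs in order to profit from merging states in a Markov Decision Process (MDP). In our model, the generative model returns states as opaque handles. The planner can test for free whether two handles denote the same state, but cannot read a canonical label. Deterministic systems can then be searched in very small memory with quasi-polynomially many samples. We prove that stochastic systems cannot. For a large effective horizon $H$, there are two-action MDPs with $H^{O(\log H)}$ states on which planners with a given polynomial memory need $\exp(\Omega(H/\log H))$ samples to bring their simple regret below $H/17$. Tree search, which merges nothing, needs only $\exp(O(H\log H))$. More generally, fix $\alpha<1$ and a large $H$, and let the number of states $N$ lie between a suitable power of $\log n$ and the budget $n$. With memory $N^\alpha$, the worst-case regret is at least $n^{-O((\log H/H)^{1-\alpha})}$, whereas a full table achieves $\widetilde O(\sqrt{N/n})$. For turn-based stochastic games, the exponent improves to $O_\alpha(1/H)$. The lower bounds rely on no computational assumption.

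**Keywords:** Online Planning, Graph Search, Memory–Sample Trade-offs.

## 1. Introduction

Monte-Carlo planning selects an action by simulating possible futures. The classical algorithms, such as `Sparse Sampling` (Kearns et al., 2002), `UCT` (Kocsis and Szepesvári, 2006) and `OPD` (Hren and Munos, 2008), arrange these futures in a tree. Their cost does not depend on the number of states, but in the worst case it is at least exponential in the horizon. Multilevel estimators improve the dependence on the accuracy and leave this exponential in place (Beck et al., 2025; Belomestny, 2026).

Leurent and Maillard (2020) replaced the tree by a graph, so that trajectories reaching the same state share their estimates. They proved an improved regret bound for deterministic systems, and their experiments suggest that the benefit extends to stochastic ones.

This benefit has a cost that regret bounds do not record. A depth-first tree search stores one trajectory, whereas a graph search stores every state that it has met. Online planning is meant for problems whose states are too numerous to store. We therefore ask *how much of the value of merging survives when the graph does not fit in memory*.

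In a deterministic system, much of it survives. A sequence of actions is an address for a state, so a forgotten state can be recomputed. A stochastic system offers no such address. We show that, for planners that recognise states by comparing them, this makes an exponential difference.

**Related work** Merging by pairwise comparison appears in the work of Ballesteros et al. (2013) on similar beliefs. Czech et al. (2020) apply graph search to games, and Tran et al. (2026) prove convergence rates for it in stochastic MDPs. Transposition tables of bounded size have long been studied experimentally (Reinefeld and Marsland, 1994). These works do not give lower bounds in terms of memory.

The closest lower bounds concern directed reachability on jumping automata (Cook and Rackoff, 1980). Edmonds et al. (1999) prove that space $N^{1-\delta}$ forces time $2^{\Omega(\log^2N)}$ on graphs with $N$ nodes, even when the automaton reads node names, which our planners cannot do. That bound is tight (Savitch, 1970; Barnes et al., 1998), so deterministic instances cannot go beyond quasi-polynomial costs. Exponential trade-offs are known for pebble games (Lengauer and Tarjan, 1982), whose rules prescribe how each value is derived. They are also known for learning parities from a stream (Raz, 2016), where the learner does not choose its samples.

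Our proof borrows several tools.

- The dynamics run an iterated sum-check protocol (Lund et al., 1992) with a small-space verifier (Fortnow and Lund, 1993; Goldwasser et al., 2015).
- Values are hidden by a linear symmetry, in the manner of Cai et al. (1992); see also Berkholz and Nordström (2016).
- Random handles follow Shoup (1997), and the passage from bits to stored handles follows Dwork et al. (2005).
- Recursive subdivision of time is standard in time–space trade-offs (Lengauer and Tarjan, 1982; Beame et al., 2012).

The new steps are a reduction from planning to flows over a finite field, and a rank argument showing that these flows must be rebuilt exponentially often.

**Contributions** Section 3 defines planners with bounded memory and opaque handles, and recalls what classical methods achieve in this model. Section 4 proves our main result, Theorem 12, a regret lower bound for memory $N^\alpha$ with any $\alpha<1$ and a large enough horizon. Corollary 13 deduces the exponential separation between deterministic and stochastic systems. Tree search matches it up to a factor $\log^2H$ in the exponent. Section 5 gives stronger bounds for many actions and for games. Section 6 explains the restriction to opaque handles: extending Corollary 13 to readable state labels would separate LOGSPACE from P.

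## 2. Background

An MDP has a state space $S$ of size at most $N$, an action space $A$ of size $K\ge2$, a transition kernel $P$, rewards in $[0,1]$ and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ for the effective horizon, so the optimal value functions $V$ and $Q$ take values in $[0,H]$. Starting from a state $s_0$, a planner draws at most $n$ transitions from a generative model and recommends an action $a_n$. Its simple regret is

$$r_n=V(s_0)-Q(s_0,a_n).$$

Logarithms are natural unless a base is shown, and $[d]=\{1,\dots,d\}$. We assume $N\ge3$ and $n\ge16$.

## 3. Graph-Based Planning with Bounded Memory

### 3.1. Data structures

The algorithms `GBOP-D` and `GBOP` of Leurent and Maillard (2020) use a state in two ways: they simulate from it, and they check whether it is already in the graph. We take these two operations as the interface.

**Definition 1 (Handles)** *A handle is a string of $\ell$ bits, where $\ell\ge4\log_2(N(n+1))$. The planner initially receives a uniformly random handle for $s_0$. It can make two kinds of calls.*

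- *`Sample`$(\eta,a)$ draws a transition under action $a$ from the state denoted by $\eta$. It returns the reward and a fresh, uniformly random handle for the next state.*
- *`Same`$(\eta,\eta')$ tells whether $\eta$ and $\eta'$ denote the same state.*

*Only calls to `Sample` count towards the budget. A string issued twice keeps its latest meaning. Access is local: submitting a string that was never issued ends the run, and counts as recommending the worst action.*

One may think of a handle as a rich observation of the state, and of `Same` as a perfect similarity measure.

**Definition 2 ($m$-planner)** *An $m$-planner is a randomised algorithm that uses the interface of Definition 1, halts almost surely, and is of one of two types.*

- ***Bounded memory.*** *It keeps at most $m$ words of $\ell$ bits between calls. Its calls and memory updates are otherwise arbitrary.*
- ***Bounded table.*** *It keeps handles in $m$ registers, which it can copy, overwrite and submit, but not read. Its other memory is unlimited.*

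The first type may hash, compress or combine handles in any way. The second includes graph search with a table of $m$ states and any eviction rule that does not read state encodings. It may also remember every reward and test result. Neither type is limited in computation.

### 3.2. Reference planners

The following bounds are classical in substance. For upper bounds, we take $\ell$ to be at least a large multiple of $\log(nNKH/\varepsilon)$, which makes repeated handles and round-off errors negligible.

**Proposition 3 (Upper bounds)** *Let $\varepsilon\in(0,1/2)$ and $h=\lceil H\log(1/\varepsilon)\rceil$. An $m$-planner can guarantee $\mathbb E\,r_n\le\varepsilon H$:*

*(i) in every MDP, with $m=O(Nh)$ and $n=O\big(NKhH^2\varepsilon^{-2}\log(NKh/\varepsilon)\big)$;*

*(ii) in every MDP, with $m=O(h)$ and $n=(KH/\varepsilon)^{O(h)}$, without calling `Same`;*

*(iii) in every MDP with deterministic rewards and transitions, with $m=O(\log h)$ and $n=(KN)^{O(\log h)}$.*

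**Remark 4** *These planners are graph search with a full table, `Sparse Sampling`, and the recursion of Savitch (1970) on unnamed nodes (Cook and Rackoff, 1980). The third merges states while storing almost none. We will show that it has no counterpart for stochastic systems.*

## 4. Analysis

We build two MDPs that differ only in which first action is optimal. We show that telling them apart requires building a certain flow, and that a small memory makes this slow.

### 4.1. A hard pair of MDPs

Fix integers $k\ge2$ and $D,L\ge1$, and a power of two $q\ge10k$. Let $\mathbb F$ be the field with $q$ elements, and fix $\Omega\subset\mathbb F$ with $|\Omega|=2k-1$.

Let $\mathcal P_d$ be the space of polynomials over $\mathbb F$ in $D$ variables, of degree at most $d$ in each. Let $\mathcal E$ be the space of univariate polynomials of degree at most $3k-3$. For $z\in\mathbb F$ and $E\in\mathcal E$, set

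$$f_z(X)=1+zX+\dots+(zX)^{k-1},\qquad \lambda_z(E)=\sum_{x\in\Omega}f_z(x)E(x).$$

The linear form $\lambda_z$ is non-zero, because $f_z$ does not vanish on all of $\Omega$ and $E$ can take arbitrary values on $\Omega$. The construction also uses a non-zero $g\in\mathcal P_{2k-2}$, to be chosen in Lemma 11.

**Skeleton.** The skeleton is a directed graph with vertices $v=(i,j,z)\in[L]\times[D]\times\mathbb F^D$. We call $i$ the *pass* and $j$ the *round*, and we write $\lambda_v=\lambda_{z_j}$ and $v_0=(1,1,0)$.

Each *challenge* $c\in\mathbb F$ gives an edge $e=(v,c)$ out of $v$. Let $z'$ be $z$ with its $j$-th coordinate replaced by $c$.

- If $j<D$, the edge leads to $(i,j+1,z')$ and has weight $\omega_e=1$.
- If $j=D$ and $i<L$, it leads to $(i+1,1,z')$ and has weight $\omega_e=g(z')$.
- If $j=D$ and $i=L$, it is *terminal* and leads to no vertex.

The kernel of $\lambda_v$ has dimension $(3k-3)\log_2q$ over the field with two elements. Split a basis into

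$$B=\left\lceil\frac{(3k-3)\log_2q}{\lfloor\log_2K\rfloor}\right\rceil \tag{1}$$

groups of at most $\lfloor\log_2K\rfloor$ vectors. Let $a\mapsto R_{v,b,a}$ map $A$ onto the binary span of the $b$-th group. Every element of $\ker\lambda_v$ is then a sum $\sum_{b=1}^BR_{v,b,a_b}$ for some actions $a_1,\dots,a_B$.

**Definition 5 (Hard pair)** *For $\theta\in\{0,1\}\subset\mathbb F$, the states of $\mathcal M_\theta$ are $s_0$, two absorbing states $\top$ and $\bot$, and the triples $(v,b,E)$ with $v$ a vertex, $b\in[B]$ and $E\in\mathcal E$. The reward is $1$ in $\top$ and $0$ elsewhere. To "enter $v$ with error $y$" means to move to $(v,1,E)$, with $E$ uniform in $\lambda_v^{-1}(y)$.*

*In $s_0$, the first action enters $v_0$ with error $\theta$, and every other action enters $v_0$ with error $1-\theta$.*

*In $(v,b,E)$ under action $a$, let $E'=E+R_{v,b,a}$. If $b<B$, the next state is $(v,b+1,E')$. If $b=B$, a uniform challenge $c$ is drawn. With $e=(v,c)$:*

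- *if $e$ is terminal, the next state is $\top$ when $E'(c)=0$, and $\bot$ otherwise;*
- *if $\omega_e=0$, the next state is $\bot$;*
- *otherwise, the process enters the endpoint of $e$ with error $E'(c)/\omega_e$.*

In the language of the sum-check protocol, the agent is the prover, and $E'$ is the difference between its message and the honest one. A zero error can be kept at zero, while a non-zero error disappears only by luck.

**Lemma 6 (Action gap)** *In $\mathcal M_\theta$, the actions that enter $v_0$ with error $0$ are optimal in $s_0$. Every other action has regret at least*

$$\Delta=H\gamma^{1+LDB}(1-5k/q)^{LD}.$$

### 4.2. From planners to flows

Give index $0$ to the initial handle, and index $t$ to the handle returned by the $t$-th sample.

**Definition 7 (Light runs)** *An index $u\le t$ is live at time $t$ if it is an argument of a valid call made after the $t$-th sample. A run is $p$-light if at most $p$ indices are live at each time.*

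**Lemma 8 (Few live handles)** *In any MDP with at most $N$ states, the run of an $m$-planner is $2m$-light with probability at least $1-N^{-2}$.*

The planner never sees the polynomials $E$. Each call reveals at most a few linear relations between them. To learn $\theta$, the planner must combine these relations into one that links the initial state to the terminal edges. We track this combination on the skeleton.

Add a *source edge* of weight $1$ into $v_0$. A *flow* $\varphi$ assigns an element $\varphi_e\in\mathbb F$ to every edge. Its *inflow* and *defect* at $v$ are

$$\mathrm{in}_\varphi(v)=\sum_{e\text{ into }v}\omega_e\varphi_e,\qquad \partial_v\varphi=\mathrm{in}_\varphi(v)\,\lambda_v-\sum_{c\in\mathbb F}\varphi_{(v,c)}\,\mathrm{ev}_c .$$

Here $\mathrm{ev}_c$ is evaluation at $c$, so the defect is a linear form on $\mathcal E$.

**Definition 9 (Schedule)** *A $p$-schedule of length $T$ is a sequence of flows $\varphi^0=0,\varphi^1,\dots,\varphi^T$ such that:*

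- *consecutive flows differ on at most one edge;*
- *each flow has a non-zero defect at no more than $p$ vertices;*
- *$\varphi^T$ has zero defect everywhere and equals $1$ on the source edge.*

**Lemma 10 (Indistinguishability)** *If there is no $2m$-schedule of length at most $n$, then every $m$-planner with budget $n$ recommends a suboptimal action with probability at least $1/3$ in $\mathcal M_0$ or in $\mathcal M_1$.*

### 4.3. Schedules are long

**Lemma 11 (Length of schedules)** *Let $p\ge1$, and suppose that*

$$\rho=\left\lfloor\frac{k^D}{14p(2D+3k)}\right\rfloor\ge1.$$

*There is a non-zero $g\in\mathcal P_{2k-2}$ for which every $p$-schedule has length at least $\rho^L$.*

The difficulty is that flows can cancel, and that one defect can absorb a flow spread over many edges. Counting edges therefore does not measure progress. We use instead the rank of a linear map attached to the flow that leaves a pass.

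Call an incoming flow *absorbable* if a few defects can turn it into an outgoing flow of low rank. There are few absorbable flows, and their set does not depend on $g$. We can thus choose $g$ so that every relevant outgoing flow of moderate rank is not absorbable in the next pass. Each period of large progress in one pass then contains $\rho$ periods of large progress in the next.

### 4.4. Regret lower bound

**Theorem 12** *There is an absolute constant $C$ with the following property. Let $\alpha\in[0,1)$, and assume that $(H/\log H)^{1-\alpha}\ge90$ and*

$$C\log H\,\big(H^\alpha\log H+\log\log n\big)\le\log N\le\log n .$$

*There are two MDPs, with two actions and at most $N$ states, such that every $\lfloor N^\alpha\rfloor$-planner (Definitions 1 and 2) with budget $n$ satisfies, in at least one of them,*

$$\mathbb E\,r_n\ \ge\ \frac H6\;n^{-C(\log H/H)^{1-\alpha}}.$$

The two MDPs depend on the parameters, including $n$, but not on the planner. The bound therefore holds even if the planner knows both of them.

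For comparison, fix $\alpha\in(0,1)$ and $H$, and let $N$ be a large enough power of $\log n$. By Proposition 3(i), a full table achieves the rate $n^{-1/2+o(1)}$, whatever the discount factor. By Proposition 3(iii), memory $N^\alpha$ achieves any prescribed polynomial rate in deterministic systems. In stochastic systems, the same memory gives an exponent that tends to zero as $\gamma\to1$.

### 4.5. Illustrative example

We now ask only for a regret that is a constant fraction of the largest possible value.

**Corollary 13 (Exponential separation)** *For every $d\ge1$ there is a constant $C'$ such that the following holds for all large $H$. There are two MDPs, with two actions and at most $N=\lfloor H^{C'\log H}\rfloor$ states, such that every $\lfloor H^d\rfloor$-planner with budget*

$$n=\left\lfloor\exp\left(\frac{H}{C'\log H}\right)\right\rfloor$$

*has $\mathbb E\,r_n>H/17$ in at least one of them.*

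With Proposition 3, this gives the following worst-case costs of reaching regret $H/17$ with two actions and this number of states.

| Dynamics | Memory (words) | Samples |
|---|---|---|
| deterministic | $O(\log H)$ | at most $\exp(O(\log^3H))$ |
| stochastic | $O(NH)$ | at most $\exp(O(\log^2H))$ |
| stochastic | $H^d$ | **at least $\exp(\Omega(H/\log H))$** |
| stochastic | $O(H)$, no merging | at most $\exp(O(H\log H))$ |

## 5. Extension to Many Actions and to Games

Two effects weaken Theorem 12 as $\alpha$ grows. The agent needs many steps to spell out a polynomial, and a random challenge may miss an error. With many actions, a polynomial takes one step, and the field can be made large enough for misses to be rare. With an opponent who chooses the challenges, there are no misses.

In a turn-based stochastic game, each state belongs either to the agent or to a minimising opponent. The planner can sample any action in any state that it holds, and regret is defined from the minimax values.

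**Theorem 14** *Let $\alpha\in[0,1)$ and $H\ge2$. In each case below, there are two instances with at most $N$ states such that every $\lfloor N^\alpha\rfloor$-planner with budget $n$ satisfies the stated bound in at least one of them.*

*(i) For MDPs with $K\ge K_{\alpha,H}$ actions and $(\log n)^{C_{\alpha,H}}\le N\le n$,*

$$\mathbb E\,r_n\ge\tfrac H6\,n^{-9/H}.$$

*(ii) For turn-based stochastic games with two actions per state and $(\log n)^{C_\alpha}\le N\le n$,*

$$\mathbb E\,r_n\ge\tfrac H6\,n^{-C_\alpha/H}.$$

*The constants depend only on their subscripts.*

In particular, for large $H$, there are games with only $N=H^{O_\alpha(1)}$ states in which memory $N^\alpha$ requires $\exp(\Omega_\alpha(H))$ samples to reach regret $H/17$.

## 6. Planners that Read State Labels

Our lower bounds do not cover planners that can compute a canonical label of a state, such as a perfect hash. The next observation shows that this restriction is hard to remove.

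**Proposition 15 (Labels)** *Suppose that $S=[N]$ and that each handle is delivered together with the number of its state. If $\mathrm{LOGSPACE}=\mathrm P$, then, with the notation of Proposition 3, a planner with $O(\log h)$ words and $(NKH/\varepsilon)^{O(\log h)}$ samples guarantees $\mathbb E\,r_n\le\varepsilon H$ in every MDP.*

In the setting of Corollary 13, this budget is $\exp(O(\log^3H))$. Proving that corollary for labelled states would therefore prove $\mathrm{LOGSPACE}\ne\mathrm P$.

## Conclusion

When states are recognised by comparison, recomputation can replace storage in deterministic systems at a quasi-polynomial cost. In stochastic systems, the cost can be exponential, and a planner with polynomial memory may do little better than tree search. We have not determined the optimal exponent for two-action MDPs when $0<\alpha<1$, nor what happens between memory $N^{1-o(1)}$ and a full table.

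# Supplementary Material

**Outline** Appendix A proves the lower bounds. Appendix B describes the planners of Propositions 3 and 15.

## Appendix A. Proofs

### A.1. Proof of Lemma 6

**Proof** Draw all $LD$ challenges in advance. They determine a path in the skeleton, and at the end of each pass $z'$ is the vector of challenges of that pass. Let $G$ be the event that the path has no edge of weight zero. The state $\top$ can be reached only on $G$, and is then first reached at time $1+LDB$. The value of a policy is thus $H\gamma^{1+LDB}$ times its probability of reaching $\top$.

Suppose the initial error is zero. A vertex $v$ entered with error zero has $E\in\ker\lambda_v$, so the agent can choose its $B$ actions to obtain $E'=0$. The next error is then zero too. This policy reaches $\top$ with probability $\mathbb P(G)$, and is optimal.

Suppose now that the initial error is non-zero, and fix any policy. Call a round *sound* if:

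- $E'(c)\ne0$; and
- $g$ remains a non-zero polynomial after substituting the challenges drawn so far in the current pass.

If all earlier rounds were sound, the current vertex was entered with a non-zero error. Actions do not change $\lambda_v(E)$, so $E'\ne0$, and $E'$ has at most $3k-3$ roots. At most $2k-2$ values of $c$ annihilate the current restriction of $g$. The round is therefore sound with conditional probability at least $1-5k/q$.

If all rounds are sound, then $G$ holds and the process ends in $\bot$. Hence $\top$ is reached with probability at most $\mathbb P(G)-(1-5k/q)^{LD}$. ■

### A.2. Proof of Lemma 8

**Proof** Distinct live indices have distinct strings, since a string keeps only its latest meaning. With a bounded table, each of these strings must be in a register, so the run is $m$-light.

Consider a planner with bounded memory, and fix $t\le n$. Draw the handles $\eta_0,\dots,\eta_t$ in advance. Let $\tau$ be the randomness used after the $t$-th sample and its memory update: the planner's coins, the noise of the transitions and the later handles. It is independent of $\eta_0,\dots,\eta_t$.

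For a memory content $\mu\in\{0,1\}^{m\ell}$ and a list $\mathbf s\in S^{2m}$, define a *replay*. Run the planner from $\mu$ with randomness $\tau$. Whenever it submits a string that has been neither issued nor submitted during the replay, record this string and let it denote the next state of $\mathbf s$. Stop when $2m$ strings have been recorded.

The recorded strings are distinct and depend only on $(\mu,\mathbf s,\tau)$. For fixed $(\mu,\mathbf s)$, the probability that $2m$ strings are recorded and all belong to $\{\eta_0,\dots,\eta_t\}$ is at most $((n+1)2^{-\ell})^{2m}$.

Suppose that at least $2m$ indices are live at time $t$. Let $\mu$ be the actual memory, and let $\mathbf s$ list the states of the first $2m$ live indices, in order of first use. This replay coincides with the actual run and records the strings of these indices. A union bound over $t$, $\mu$ and $\mathbf s$ bounds the probability that the run is not $2m$-light by

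$$(n+1)\,2^{m\ell}N^{2m}\big((n+1)2^{-\ell}\big)^{2m}=(n+1)\big(N^2(n+1)^22^{-\ell}\big)^m\le N^{-2}.\qquad■$$

### A.3. Proof of Lemma 10

**Proof** The *position* of a state $(v,b,E)$ is $(v,b)$. The states $s_0$, $\top$ and $\bot$ are their own positions. The *record* of a run consists of its handles, calls, answers and outcome, together with:

- the position of every index and every challenge drawn;
- the value $E'(c)$ for every sample along a terminal edge;
- the difference $E_u-E_{u'}$ for every test of two indices $u,u'$ with a common position $(v,b)$.

Here $E_u$ is the polynomial in the state of index $u$. The listed data determine all rewards and test results. There are countably many records, and the record determines whether the run is $2m$-light.

**Likelihood of a record.** Fix a record. Its calls impose affine equations on $\theta$ and the $E_u$. Their right-hand sides are determined by the record, and their left-hand sides are as follows.

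| | Call | Left-hand side |
|---|---|---|
| (a) | sample from $s_0$, creating $u$ | $\lambda_{v_0}(E_u)-\theta$ |
| (b) | sample from $u$ to $u'$ within a vertex | $E_{u'}-E_u$ |
| (c) | sample from $u$ to $u'$ along $e=(v,c)$ into $v'$, with $\omega_e\ne0$ | $\omega_e\lambda_{v'}(E_{u'})-E_u(c)$ |
| (d) | sample from $u$ along a terminal edge $(v,c)$ | $-E_u(c)$ |
| (e) | test of $u,u'$ with a common position $(v,b)$ | $E_u-E_{u'}$ |

Other calls impose no equation.

Under $\mathcal M_\theta$, the joint probability of the record and of given values $(E_u)$ is zero if an equation fails. Otherwise it is a product of the planner's conditional probabilities for its decisions, a factor $2^{-\ell}$ per handle, a factor $1/q$ per challenge and a factor $q^{-(3k-3)}$ per entry into a vertex. This product depends only on the record. The probability of the record is therefore this product times the number of solutions $(E_u)$ for the given $\theta$.

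**Light records have equal likelihoods.** Suppose that the record is $2m$-light, and treat $\theta$ as a variable in $\mathbb F$. We claim that the homogeneous system has a solution with $\theta=1$. Translation by this solution is then a bijection between the solutions for $\theta=0$ and those for $\theta=1$.

If the claim fails, $\theta$ vanishes on all homogeneous solutions. The form $-\theta$ is then a linear combination of the scalar coordinates of the left-hand sides. Fix such a combination. Its partial sum over the calls up to and including the $t$-th sample can be written as

$$-x_t\,\theta+\sum_{u\le t}\psi_{t,u}(E_u),$$

where each $\psi_{t,u}$ is a linear form on $\mathcal E$.

Let $\varphi^t_e$ be the total coefficient, in this partial sum, of the equations of type (c) or (d) on the edge $e$. On the source edge, use the equations of type (a), whose total coefficient is $x_t$. Then $\varphi^0=0$, and each sample changes at most one edge. Equations (b) and (e) give opposite forms to two indices at the same vertex, so

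$$\sum_{u\text{ at }v}\psi_{t,u}=\partial_v\varphi^t\qquad\text{for every vertex }v. \tag{2}$$

If $\psi_{t,u}\ne0$, then $E_u$ must occur in the equation of a later call, since it is absent from the complete sum. As $u\le t$, the index $u$ is an argument of that call, and is live at time $t$. By (2), $\varphi^t$ has at most $2m$ non-zero defects.

Let $T\le n$ be the number of samples. Only tests follow the last sample, and they change neither the coefficient of $\theta$ nor the sums in (2). Hence $\varphi^T$ has no defect and $x_T=1$. We have obtained a $2m$-schedule of length $T$, a contradiction.

**Conclusion.** No outcome is correct in both MDPs. Light records have the same probability in both, so by Lemma 8 the two success probabilities sum to at most $1+2N^{-2}\le11/9$. One of them is at most $11/18<2/3$. ■

### A.4. Proof of Lemma 11

**Proof** Put $w=k^D$, $\Lambda=2D+3k$ and $\sigma=7p\Lambda$, so that $\rho=\lfloor w/(2\sigma)\rfloor$. For $z\in\mathbb F^D$, write

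$$f_z=\prod_{j=1}^Df_{z_j}(X_j)=\sum_{u\in\{0,\dots,k-1\}^D}z^uX^u\ \in\mathcal P_{k-1}.$$

In particular, $f_0=1$.

**Step 1: a rank function.** For a linear form $\psi$ on $\mathcal P_{3k-3}$ and $g\in\mathcal P_{2k-2}$, define

$$\psi\star g=\sum_{u\in\{0,\dots,k-1\}^D}\psi(gX^u)\,X^u\ \in\mathcal P_{k-1}.$$

Let $\operatorname{rk}\psi$ be the rank of the linear map $g\mapsto\psi\star g$. It is subadditive in $\psi$. Since $\mathrm{ev}_z\star g=g(z)f_z$, an evaluation has rank one.

For $f\in\mathcal P_{k-1}$, let $\iota f$ be the form $Y\mapsto\sum_{x\in\Omega^D}f(x)Y(x)$. We claim that

$$\operatorname{rk}(\iota f)=w\qquad\text{for every }f\ne0. \tag{3}$$

Otherwise some non-zero $y\in\mathcal P_{k-1}$ satisfies $\iota f(gy)=0$ for all $g$. The product $fy$ is non-zero and has degree less than $|\Omega|$ in each variable, so it is non-zero at some $x\in\Omega^D$. Take the $g\in\mathcal P_{2k-2}$ that equals $1$ at $x$ and $0$ on the rest of $\Omega^D$. Then $\iota f(gy)\ne0$, a contradiction.

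**Step 2: conservation across a pass.** For $Y\in\mathcal P_{3k-3}$, $j\in[D]$ and $z\in\mathbb F^D$, define $Y_{j,z}\in\mathcal E$ by

$$Y_{j,z}(X)=\sum_{x_{j+1},\dots,x_D\in\Omega}Y(z_1,\dots,z_{j-1},X,x_{j+1},\dots,x_D)\prod_{l>j}f_{z_l}(x_l).$$

As before, let $z'$ be $z$ with the coordinate of the current round replaced by $c$. The definitions give

$$\lambda_{z_1}(Y_{1,z})=\iota f_z(Y),\qquad Y_{j,z}(c)=\lambda_{z'_{j+1}}(Y_{j+1,z'})\ \ (j<D),\qquad Y_{D,z}(c)=Y(z'). \tag{4}$$

Summarise what a flow $\varphi$ brings into and takes out of pass $i$ by

$$F_i(\varphi)=\sum_z\mathrm{in}_\varphi(i,1,z)\,f_z,\qquad \nu_i(\varphi)=\sum_{z,c}\varphi_{((i,D,z),c)}\,\mathrm{ev}_{z'}.$$

Both are linear in $\varphi$. Changing one edge changes $F_i$ by a multiple of some $f_z$, and $\nu_i$ by a form of rank at most one. The weights between passes give

$$F_{i+1}(\varphi)=\nu_i(\varphi)\star g\qquad(i<L). \tag{5}$$

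Now apply the defect at $(i,j,z)$ to $Y_{j,z}$, and sum over $j$ and $z$. By (4), the two contributions of each edge inside the pass cancel, which leaves

$$\sum_{j,z}\partial_{(i,j,z)}\varphi\,(Y_{j,z})=\iota F_i(\varphi)(Y)-\nu_i(\varphi)(Y).$$

Let $\mathcal Z$ be the set of forms $Y\mapsto\sum_{l=1}^{2p}\delta_l(Y_{j_l,z^{(l)}})$, where $j_l\in[D]$, $z^{(l)}\in\mathbb F^D$, and $\delta_l$ is a linear form on $\mathcal E$, possibly zero. Then

$$|\mathcal Z|\le\big(Dq^Dq^{3k-2}\big)^{2p}\le q^{2p\Lambda}.$$

For a $p$-schedule and a time interval $I=[t,t']$, write $\varphi^I=\varphi^{t'}-\varphi^t$. This flow has at most $2p$ non-zero defects. Hence, for every $i$ and $I$,

$$\nu_i(\varphi^I)=\iota F_i(\varphi^I)-\zeta\qquad\text{for some }\zeta\in\mathcal Z. \tag{6}$$

**Step 3: the choice of $g$.** Define the set of absorbable polynomials and its one-step neighbourhood:

$$\mathcal A=\{f\in\mathcal P_{k-1}:\ \operatorname{rk}(\iota f-\zeta)<w/2\text{ for some }\zeta\in\mathcal Z\},$$

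$$\mathcal A^+=\{f+xf_z:\ f\in\mathcal A,\ x\in\mathbb F,\ z\in\mathbb F^D\}.$$

None of $\mathcal Z$, $\mathcal A$ and $\mathcal A^+$ depends on $g$, and $0\in\mathcal A\subset\mathcal A^+$.

If the same $\zeta$ serves for both $f$ and $f'$, then $\operatorname{rk}\iota(f-f')<w$, and (3) gives $f=f'$. Therefore $|\mathcal A|\le|\mathcal Z|$ and $|\mathcal A^+|\le q^{D+1}|\mathcal Z|$.

Draw $g$ uniformly from $\mathcal P_{2k-2}$. If $\operatorname{rk}\psi\ge\sigma$, then $\psi\star g$ is uniform on a subspace of dimension at least $\sigma$, so it lies in $\mathcal A$ with probability at most $|\mathcal A|q^{-\sigma}$. Moreover,

$$|\mathcal A^+|\,|\mathcal Z|\,|\mathcal A|\,q^{-\sigma}\le q^{D+1+6p\Lambda-7p\Lambda}<1.$$

By a union bound, we can fix $g$ such that, for all $f\in\mathcal A^+$ and $\zeta\in\mathcal Z$,

$$\operatorname{rk}(\iota f-\zeta)\ge\sigma\quad\Longrightarrow\quad(\iota f-\zeta)\star g\notin\mathcal A. \tag{7}$$

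Taking $f=f_0$ and $\zeta=0$ shows that $g\ne0$, since $w\ge\sigma$ and $0\in\mathcal A$.

**Step 4: subdividing time.** Fix a $p$-schedule of length $T$. Call an interval $I$ *$i$-heavy* if

$$\operatorname{rk}\nu_i(\varphi^I)\ge w/2\qquad\text{and}\qquad F_i(\varphi^J)\in\mathcal A^+\text{ for every subinterval }J\subset I.$$

The interval $[0,T]$ is $1$-heavy. Indeed, only the source edge enters the first pass, so every $F_1(\varphi^J)$ is a multiple of $f_0$. Also, $\varphi^T$ has no defect, so $\nu_1(\varphi^T)=\iota f_0$, which has rank $w$.

Let $I$ be $i$-heavy. Scan it from left to right, and cut off a piece $J$ as soon as $\operatorname{rk}\nu_i(\varphi^J)$ reaches $\sigma$. The rank changes by at most one per step, so each piece has rank exactly $\sigma$, and the remainder has rank less than $\sigma$. If fewer than $\rho$ pieces were cut, subadditivity would give $\operatorname{rk}\nu_i(\varphi^I)<\rho\sigma\le w/2$. So there are at least $\rho$ pieces. They have positive length and share no step.

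Suppose $i<L$, and let $J$ be one of these pieces. We have $F_i(\varphi^J)\in\mathcal A^+$, so (5), (6) and (7) give $F_{i+1}(\varphi^J)\notin\mathcal A$. Let $J'$ be a shortest subinterval of $J$ with $F_{i+1}(\varphi^{J'})\notin\mathcal A$. It has positive length, because $0\in\mathcal A$. We check that $J'$ is $(i+1)$-heavy.

- By (6) and the definition of $\mathcal A$, we have $\operatorname{rk}\nu_{i+1}(\varphi^{J'})\ge w/2$.
- By minimality, $F_{i+1}$ lies in $\mathcal A$ on every proper subinterval of $J'$. The interval $J'$ is one step longer than one of these, so $F_{i+1}(\varphi^{J'})\in\mathcal A^+$.

By induction, $[0,T]$ contains $\rho^{L-1}$ intervals that are $L$-heavy and share no step. Each contains $\rho$ pieces of positive length. Hence $T\ge\rho^L$. ■

### A.5. Proof of Theorem 12

We first choose $D$ and $L$ for a general field size.

**Lemma 16 (Parameters)** *There is an absolute constant $C_0$ with the following property. Let $\alpha\in[0,1)$ and $K\ge2$, let $q$ be a power of two with $q^{1-\alpha}\ge90$, and let $k=\lceil8q^\alpha\rceil$. Suppose that*

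$$C_0\log q\,\big(q^\alpha\log q+\log\log n\big)\le\log N\le\log n. \tag{8}$$

*Then $D$, $L$ and $g\neq0$ can be chosen so that $LD\le2\log_2n$, so that $3+LD(B+q)q^{D+3k-2}\le N$, and so that there is no $2\lfloor N^\alpha\rfloor$-schedule of length at most $n$.*

**Proof** We have $k\le9q^\alpha$, hence $q\ge10k$. Let $D$ be the largest integer with $(2q)^D\le N$, and let $L=\lfloor(\log_2n)/D\rfloor+1$. Since $2^D\le n$, we have $\log_2n<LD\le2\log_2n$.

By (8), $D\ge\frac{C_0}2(q^\alpha\log q+\log\log n)-1$. Also $B\le3k\log_2q$. For $C_0$ large enough, it follows that

$$2^D\ge LD(B+q)q^{3k}\qquad\text{and}\qquad2^D\ge56q(2D+3k).$$

The first inequality gives $3+LD(B+q)q^{D+3k-2}\le(2q)^D\le N$.

Let $m=\lfloor N^\alpha\rfloor$. Then $m\le(2q)^{\alpha(D+1)}\le2q\cdot2^Dq^{\alpha D}$, while $k^D\ge8^Dq^{\alpha D}$. The second inequality gives

$$\frac{k^D}{28m(2D+3k)}\ge\frac{4^D}{56q(2D+3k)}\ge2^D.$$

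Lemma 11 with $p=2m$ provides $g$ for which every $2m$-schedule has length at least $2^{DL}>n$. ■

**Proof of the theorem** Under the conditions of Lemma 16, each $\mathcal M_\theta$ has $3+LDBq^{D+3k-2}\le N$ states. Apply Lemmas 6 and 10, and use $1-x\ge e^{-2x}$ on $[0,1/2]$ with $x=1/H$ and $x=5k/q$. In one of the two MDPs,

$$\mathbb E\,r_n\ge\frac\Delta3\ge\frac H6\exp\left(-2\log_2n\left(\frac{2B}H+\frac{10k}q\right)\right). \tag{9}$$

Take $K=2$, and let $q$ be the power of two in $[H/\log H,\,2H/\log H)$. Then $q^{1-\alpha}\ge90$ and $q\le H$, so (8) holds when $C\ge C_0$. Finally,

$$\frac{2B}H+\frac{10k}q\le\frac{54\,q^\alpha\log_2q}H+90\,q^{\alpha-1}=O\big((\log H/H)^{1-\alpha}\big),$$

with an absolute constant. Substituting in (9) proves the theorem. ■

### A.6. Proof of Corollary 13

**Proof** Apply Theorem 12 with $\alpha=1/\log H$, so that $H^\alpha=e$, and take $C'=\max(5C,2d)$. For large $H$, we have $(H/\log H)^{1-\alpha}\ge H/(e\log H)\ge90$ and

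$$C\log H\,(e\log H+\log\log n)\le4C\log^2H\le\log N\le\log n.$$

Moreover $N^\alpha\ge H^{C'}/2\ge H^d$. Since $C(\log H/H)^{1-\alpha}\log n\le eC/C'\le1$, the expected regret is at least $H/(6e)>H/17$. ■

### A.7. Proof of Theorem 14

**Proof** (i) Let $q$ be the least power of two with $q^{1-\alpha}\ge90H$. Let $k=\lceil8q^\alpha\rceil$ and $K_{\alpha,H}=q^{3k-3}$. Then $B=1$ by (1), and $10k/q\le1/H$. Since $\log\log n\ge1$, condition (8) holds for $C_{\alpha,H}$ large enough. Inequality (9) gives

$$\mathbb E\,r_n\ge\tfrac H6\exp\big(-6(\log_2n)/H\big)\ge\tfrac H6\,n^{-9/H}.$$

(ii) Let $K=2$, and let $q$ be the least power of two with $q^{1-\alpha}\ge90$. Condition (8) holds for $C_\alpha$ large enough. Take $k$, $D$, $L$ and $g$ from Lemma 16, and change Definition 5 in two ways.

- After the $B$ moves of the agent, the opponent spells out the challenge $c$ in $\log_2q$ binary moves. During these moves, the state consists of $v$, the bits chosen so far and $E'$. The last move triggers the transition along $(v,c)$.
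- Edges of weight zero lead to $\top$.

The game has at most $3+LD(B+q)q^{D+3k-2}\le N$ states.

From error zero, the agent keeps $E'=0$ and reaches $\top$ by time $1+LD(B+\log_2q)$, whatever the opponent does. From a non-zero error, the opponent can make every round sound in the sense of Appendix A.1, since fewer than $5k<q$ challenges are excluded. Play then ends in $\bot$. The action gap is therefore at least $H\gamma^{1+LD(B+\log_2q)}$.

The proof of Lemma 10 applies once the position of an opponent's state is taken to be $v$ together with the bits chosen so far. The added moves within a vertex give equations of type (b). Challenges are determined by the record, and edges of weight zero still impose no equation. The skeleton and its schedules are unchanged. In one of the two games, therefore,

$$\mathbb E\,r_n\ge\frac H6\exp\left(-\frac{4(B+\log_2q)\log_2n}H\right).$$

Both $B$ and $q$ depend only on $\alpha$, so the claim follows after enlarging $C_\alpha$. ■

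## Appendix B. Implementation Details

It suffices to obtain $\mathbb E\,r_n=O(\varepsilon H)$ and then rescale $\varepsilon$. Truncating returns after $h$ or more steps changes values by at most $\gamma^hH\le\varepsilon H$.

### B.1. Proof of Proposition 3

**Proof** (i) Let $V_j$ be the optimal $j$-step value, and set $\hat V_0=0$. To compute $\hat V_j(s)$, draw $W$ transitions for each action, average $r+\gamma\hat V_{j-1}(s')$, and maximise over actions. Store each result with its depth and a handle, and use `Same` to look it up before any recomputation. Recommend the maximising action at $(s_0,h)$. This uses $O(Nh)$ words and at most $NKhW$ samples.

Take $W$ of order $H^2\varepsilon^{-2}\log(NKh/\varepsilon)$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$, every sample average of $r+\gamma V_{j-1}(s')$ is within $\varepsilon$ of its mean. By induction on $j$, all estimates are then within $\varepsilon\sum_{l\geq0}\gamma^l=\varepsilon H$ of their targets.

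(ii) Run the same recursion depth-first without the table. It keeps $O(1)$ words per level and forms at most $(KW)^{h}$ averages. The union bound holds with $W=(KH/\varepsilon)^{O(1)}$.

(iii) We define a procedure `Get`$(j,\eta,i)$. It returns a handle for the $i$-th distinct state reachable from $\eta$ in exactly $2^j$ steps, together with the best return of such a path, or reports that there is no such state.

For $j=0$, the *candidates* are the $K$ actions. For $j\ge1$, they are the pairs $(i_1,i_2)\in[N]^2$, whose end state and return come from two successive calls at level $j-1$. Order the end states by the first candidate that reaches them. This order is the same in every call, since the system is deterministic.

A double loop over the candidates, using `Same`, finds the $i$-th end state and its best return. It needs $O(1)$ words, and makes $O(N^4)$ recursive calls, or $O(K^2)$ samples at level zero. Take $j=\lceil\log_2h\rceil$, and maximise the return over the first action and over $i$. This gives the stated bounds. ■

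### B.2. Proof of Proposition 15

**Proof** Let $M=NKH/\varepsilon$. We first make estimates reproducible by random shifting (Saks and Zhou, 1999). Take powers of two $\delta$ of order $1/M$ and $\delta'$ of order $\delta/M^3$, and draw $\xi$ uniformly among the multiples of $\delta'$ in $[0,\delta)$. Round each transition probability and mean reward $x$ to

$$\bar x=\delta\max\{0,\lfloor(x-\xi)/\delta\rfloor\}\in[x-2\delta,\,x].$$

There are at most $2N^2K$ such numbers. With probability $1-O(\varepsilon)$, none is within $\delta'$ of a rounding threshold. On this event, given a handle for $s$, we can compute any rounded parameter at $s$ exactly by rounding an empirical mean. If $\bar P(s'\mid s,a)>0$, we can also obtain a handle for $s'$ by rejection sampling. Each operation takes $M^{O(1)}\log(1/\beta)$ samples for failure probability $\beta$.

Consider the directed graph of transitions with positive rounded probability. From a handle for $s$, we can decide whether state number $u$ is within distance $2^j$, and if so obtain a handle for it. To do this, try all $N$ midpoints, with two recursive calls for each. For $j=\lceil\log_2h\rceil$, this uses $O(\log h)$ words and $M^{O(\log h)}$ operations.

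Let $\bar{\mathcal M}$ have the rounded parameters at the states within this distance of $s_0$. Send all other states, and all missing probability, to a sink with no reward. Round $\gamma$ to $O(\log M)$ bits. The $h$-step action values of $\bar{\mathcal M}$ at $s_0$ are within $O(\delta NH^2+\varepsilon H)=O(\varepsilon H)$ of $Q(s_0,\cdot)$.

A maximising action can be computed from the table of $\bar{\mathcal M}$ in time $M^{O(1)}$ by dynamic programming. If $\mathrm{LOGSPACE}=\mathrm P$, it can also be computed in space $O(\log M)$ and time $M^{O(1)}$. Run this computation, and recompute each bit of the table whenever it is read. The total is $M^{O(\log h)}$ operations. Taking $\beta$ equal to $\varepsilon$ divided by this number completes the proof. ■
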